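\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vecl}{\operatorname{vecl}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hk}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Conditioning-free Hessian bounds for the generalized Fisher
transformation of correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Inverting the generalized Fisher transformation amounts to minimizing a convex function of the diagonal of a matrix logarithm $A$. Archakov and Hansen (2026) placed the Hessian $H$ of this function between two bounds whose ratio is the condition number of $e^{A}$. We remove the dependence on conditioning. An explicit matrix $K$, assembled from spectral projections of $A$ in $O(n^{3})$ operations, satisfies $K/2\preceq H\preceq2K$ for every symmetric $n\times n$ matrix $A$. We also find the best bound on the local factor of the standard fixed-point iteration in terms of the extreme eigenvalues of the correlation matrix $C$. For each fixed $r$, we determine the worst-case order, over all dimensions, of the condition number attainable with $r$ Hadamard products of nonnegative matrix functions. Combined with path following, $K$ gives an algorithm that reaches residual $\epsilon$ from any input in $O\{n^{3.5}\log(n+\log\cond C)+n^{3}\log(1/\epsilon)\}$ operations. Operation counts assume exact arithmetic, unit-cost scalar functions, and $O(n^{3})$ per eigendecomposition.
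\end{abstract}

\section{Introduction}\label{sec:intro}

The generalized Fisher transformation represents a non-singular $n\times n$ correlation matrix $C$ by the vector $z=\vecl(\log C)$ of entries below the diagonal of its logarithm. \citet{AH2021} proved that every $z\in\R^{n(n-1)/2}$ arises from exactly one $C$. Models can therefore be specified for $z$ without constraints, at the price of recovering $C$ numerically. In multivariate volatility models this step can dominate the cost of estimation \citep{CFY2025}.

Let $A[x]$ be the symmetric matrix with $\vecl(A[x])=z$ and diagonal $x$. Then $C=e^{A[x^{\ast}]}$, where $x^{\ast}$ is the unique minimizer of the strictly convex function $f(x)=\tr e^{A[x]}-\one'x$ \citep{Zwiernik2025,AH2026}. The usual method is the fixed point $x\leftarrow x-\log\diag(e^{A[x]})$ of \citet{AH2021}, which \citet{Lindsey2023} also derived for entropically regularized semidefinite programs. Its local speed, and the cost of solving Newton systems iteratively, are governed by the Hessian $H$ of $f$.

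The closest earlier result is Theorem~2 of \citet{AH2026}. With $E=e^{A[x]}$ and $D$ the diagonal part of $E$, it gives
\begin{equation}\label{eq:old}
\lambda_{\min}(E)I\preceq H\preceq D\preceq\lambda_{\max}(E)I ,
\end{equation}
so the Newton system has condition number at most $\cond(E)$. That paper mentions two refinements in terms of the spread $\Delta=\log\cond(E)$. One is a sharp lower bound on $H$ by a multiple of $D$, attributed to a companion paper that we have not seen; the best bound of this form, \eqref{eq:alpha} below, leaves a condition number of order $\Delta$. The other is a Gauss--Legendre preconditioner, whose guarantee grows exponentially in $\Delta$ for a fixed number of nodes. The exact Hessian is formed there at cost $O(n^{4})$.

Our main result, Theorem~\ref{thm:main}, replaces the ratio $\cond(E)$ in \eqref{eq:old} by four. It gives a closed-form matrix $K$ with $K/2\preceq H\preceq2K$ for all $n$, $z$ and $x$. Forming $K$ takes $O(n^{3})$ operations, the order of the eigendecomposition that is needed in any case. Preconditioning by $K$ gives an iteration that contracts near the solution by the factor $3/4$, whatever the correlation matrix (Corollary~\ref{cor:local}).

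Two further results show what simpler bounds can achieve. Theorem~\ref{thm:diag} sharpens \eqref{eq:old} itself and gives the worst local factor of the fixed point for given extreme eigenvalues of $C$. Theorem~\ref{thm:terms} concerns sums of $r$ Hadamard products of nonnegative functions of $A[x]$, a class that contains $D$ and the quadrature preconditioners. At the solution, put $\tau=\log\{\lambda_{\max}(C)(2+\Delta)\}$. For fixed $r$ and unrestricted dimension, the best condition number in this class has worst-case order $\tau^{1/r}/\log\tau$. Thus one product already reduces the dependence on $\cond(C)$ to a double logarithm, but no fixed number removes it. Finally, Theorem~\ref{thm:alg} turns the main bound into a global operation count, in exact arithmetic, that is doubly logarithmic in $\cond(C)$.

Several of our tools are borrowed. Grouping eigenvalues hierarchically is the idea of the fast multipole method \citep{GR1987}. That method, like fast Cauchy-matrix algorithms \citep{Gerasoulis1988}, can be applied to the divided differences that define $H$; what we add is a closed form with positive semidefinite terms, absolute constants, and no logarithmic factor in the cost. The splitting of overlapping intervals into three nested families is the three-lattice device of \citet{LN2019}. Exponential sums with $O(\log\Delta)$ terms are standard for imaginary-time Green's functions \citep{KCP2022}. The path following in Section~\ref{sec:algorithm} is that of \citet{NN1994}, applied to the matrix entropy by \citet{FT2017}. In such methods the main expense is forming and factoring the Newton matrix \citep{HSF2024}, and this is the step that we improve.

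\section{Sharp bounds relative to the diagonal}\label{sec:diag}

Fix $n\geq2$, $z$ and $x$. Write $A=A[x]=Q\Lambda Q'$ with eigenvalues $\lambda_i$, and let $m$ and $M$ be the smallest and largest eigenvalues of $E$, so that $\Delta=\log(M/m)$. Norms are Euclidean or spectral unless marked, and $\circ$ is the Hadamard product. By Theorem~1 of \citet{AH2026},
\[
g(x)=\nabla f(x)=\diag(E)-\one,\qquad
H=\nabla^{2}f(x)=\int_0^1e^{tA}\circ e^{(1-t)A}dt\succ0 .
\]
At $x^{\ast}$ we have $E=C$ and $D=I$, and the fixed point has Jacobian $I-H^{\ast}$, where $H^{\ast}=H(x^{\ast})$. Its local factor is the spectral radius $\rho(I-H^{\ast})=1-\lambda_{\min}(H^{\ast})$.

As in that paper, we compare quadratic forms in the eigenbasis of $A$. For a symmetric function $k(a,b)$, define the symmetric matrix $\Hk[k]$ with \emph{kernel} $k$ by
\begin{equation}\label{eq:kernel}
u'\Hk[k]u=\sum_{i,j}k(\lambda_i,\lambda_j)W_{ij}^{2},\qquad W=Q'\diag(u)Q .
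\end{equation}
If $k_1\leq k_2$ on pairs of eigenvalues, then $\Hk[k_1]\preceq\Hk[k_2]$. The matrix $\phi(A)\circ\psi(A)$ has kernel $\{\phi(a)\psi(b)+\psi(a)\phi(b)\}/2$. Hence $I$ has kernel $1$, $D$ has kernel $(e^{a}+e^{b})/2$, and $H$ has kernel
\begin{equation}\label{eq:L}
L(a,b)=\frac{e^{a}-e^{b}}{a-b}=\frac{e^{a}+e^{b}}{2}\,\alpha(|a-b|),\qquad
\alpha(\delta)=\frac{\tanh(\delta/2)}{\delta/2}.
\end{equation}
Quotients are extended by continuity. The function $\alpha$ decreases from $\alpha(0)=1$, and $2/(2+\delta)\leq\alpha(\delta)\leq2/\delta$. In particular,
\begin{equation}\label{eq:alpha}
H\succeq\alpha(\Delta)D\succeq\frac{2}{2+\Delta}D ,
\end{equation}
for which we claim no novelty.

\begin{theorem}\label{thm:diag}
Let $\theta=\coth(\Delta/2)-2/\Delta\in[0,1)$.
\begin{itemize}
\item[(i)] For every $x$, $\ D-H\preceq\theta(D-mI)$ and $D-H\preceq\theta(MI-D)$.
\item[(ii)] At the solution, $\rho(I-H^{\ast})\leq\theta\min(1-m,M-1)$. Whenever $0<m<1<M$ and $(1-m)/(M-m)$ is rational, equality holds for a correlation matrix, of some dimension, with these extreme eigenvalues.
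\item[(iii)] Among $n\times n$ correlation matrices with smallest eigenvalue $m<1$, the local factor is maximized by the equicorrelation matrix with correlation $1-m$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) In the variables $\xi=e^{a}$ and $\eta=e^{b}$, the kernel of $D-H$ is $(\xi+\eta)/2-\int_0^1\xi^{t}\eta^{1-t}dt$, which is convex on $[m,M]^{2}$. It vanishes at $(m,m)$ and $(M,M)$ and equals $\theta(M-m)/2$ at the other two vertices. The affine functions $\theta\{(\xi+\eta)/2-m\}$ and $\theta\{M-(\xi+\eta)/2\}$ dominate it at all four vertices, and hence on the square.

(ii) The bound is (i) with $D=I$. Suppose that $C=mI+(M-m)P$ for an orthogonal projection $P$, and that $P\diag(u)P=0$ with $u\neq0$. Then the vertex $(M,M)$ has no weight in \eqref{eq:kernel}. The first kernel inequality is an equality at the other three vertices, so $u'(I-H^{\ast})u=\theta(1-m)\|u\|^{2}$.

Let $p=(1-m)/(M-m)$, and let $\Pi_{\pm}$ project onto $(1,\pm1)'$. If $p\leq1/2$, the Schur--Horn theorem \citep{Horn1954} provides a projection $P_0$ with constant diagonal $2p$. Then $P=P_0\otimes\Pi_{+}$ and $u=\one\otimes(1,-1)'$ have the required property, and $C$ has unit diagonal. If $p>1/2$, construct $P$ in the same way with diagonal $1-p$, take $C=MI-(M-m)P$, and use the second inequality.

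(iii) The trace gives $M\leq n-(n-1)m$, and $\theta$ increases with $\Delta$. The equicorrelation matrix has the largest possible $M$, and it attains $\theta(1-m)$ by the preceding argument with $P=\one\one'/n$ and $u\perp\one$.
\end{proof}

The lower bound in \eqref{eq:old} corresponds to replacing $\theta$ by one in the first inequality of (i). Averaging the two inequalities with weights $M/(M+m)$ and $m/(M+m)$ gives the first bound in \eqref{eq:alpha}. At a solution $C\neq I$, part (ii) is therefore strictly stronger than \eqref{eq:alpha} unless $m+M=2$. For equicorrelation matrices of fixed dimension, $\lambda_{\min}(H^{\ast})\sim2/\Delta$ as $m\to0$, so a bound free of the conditioning needs a different comparison matrix.

\section{Global bounds with absolute constants}\label{sec:main}

For each scale $h\in\{2,4,8,\ldots\}$, take the intervals $[ih,(i+3)h)$ with $i\in\mathbb{Z}$, and let $\mathcal{J}$ be the collection of all of them. Let $P_J$ project onto the eigenvectors of $A$ with eigenvalues in $J$, let $|J|$ be the length of $J$, and define
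\begin{equation}\label{eq:K}
K=K(x)=\sum_{J\in\mathcal{J}}\frac{(EP_J)\circ P_J}{|J|}.
\end{equation}
Every term is positive semidefinite. The series converges because each eigenvalue lies in three intervals of each scale.

We count operations in exact arithmetic and charge $O(n^{3})$ for an eigendecomposition. Scalar operations have unit cost. They include $\exp$, $\log$, Lambert's function, the integer part, and finding the largest power of two that divides an integer.

\begin{theorem}\label{thm:main}
For every $n$, $z$ and $x$,
\begin{itemize}
\item[(i)] $\tfrac12K\preceq H\preceq2K$, and consequently $\cond(K^{-1/2}HK^{-1/2})\leq4$;
\item[(ii)] the series \eqref{eq:K} collapses to at most $6n-3$ Hadamard products, and $K$ can be formed from $(Q,\Lambda)$ in $O(n^{3})$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The kernel of $K$ is $w(a,b)(e^{a}+e^{b})/2$, where $w(a,b)$ is the sum of $1/|J|$ over the intervals containing both points. By \eqref{eq:L} it suffices to show that $w/2\leq\alpha(\delta)\leq2w$ for $\delta=a-b\geq0$.

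Let $n_h=\lfloor a/h\rfloor-\lfloor b/h\rfloor$, the number of multiples of $h$ in $(b,a]$. Exactly $(3-n_h)_{+}$ intervals of scale $h$ contain both points, so
\[
w=\sum_{h}\frac{(3-n_h)_{+}}{3h},\qquad
(n_h-1)h<\delta<(n_h+1)h,\qquad
n_{2h}\in\{\lfloor n_h/2\rfloor,\lceil n_h/2\rceil\}.
\]
From now on let $h$ be the smallest scale with $n_h\leq2$; smaller scales contribute nothing. There are three cases.

If $n_h=0$, then $h=2$, since otherwise $n_{h/2}\geq3$ would force $n_h\geq1$. Thus $w=1$, $\delta<2$, and $\alpha(\delta)\geq\tanh1>w/2$.

If $n_h=1$, all later counts are zero or one, so $4\leq3hw\leq5$. Since $\delta<2h$, we have $\alpha(\delta)\geq(\tanh2)/h\geq\tfrac35(\tanh2)w>w/2$.

If $n_h=2$, then $n_{2h}=1$ and all later counts are zero or one, so $3\leq3hw\leq7/2$. Since $\delta<3h$, we have $\alpha(\delta)\geq2(\tanh3)/(3h)\geq\tfrac47(\tanh3)w>w/2$.

In every case $w\geq1/h$. If $h=2$, then $\alpha(\delta)\leq1\leq2w$. If $h>2$, then $n_{h/2}\geq3$ gives $\delta>h$, and $\alpha(\delta)\leq2/\delta\leq2w$.

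(ii) Divide $\mathcal{J}$ into three classes by the residue $c$ of the left endpoint modulo three. At scale $h$, the left endpoints in class $c$ are the integers congruent to $0$ modulo $h$ and to $c$ modulo $3$. They form one residue class modulo $3h$, which contains the corresponding class for $2h$. Each class of intervals is therefore a nested sequence of partitions of $\R$.

Within a class, any two index sets $\{i:\lambda_i\in J\}$ are nested or disjoint. Together with the singletons, the nonempty ones form a tree with at most $2n-1$ nodes. At a leaf, $P_J$ and $EP_J$ have rank one, and at any other node they are sums over the children. All these matrices, and their Hadamard products, cost $O(n^{3})$ in total.

A node occurs at a consecutive range of scales, so its total weight is a geometric sum. The ranges are determined by the scales at which each gap $(\lambda_i,\lambda_{i+1}]$ between ordered eigenvalues contains an endpoint of class $c$. A gap of length $\delta$ does so for all $h\leq\delta/3$, and at most two scales in $(\delta/3,\delta]$ need to be inspected. For the first scale $h_0>\delta$, the gap contains at most one multiple $p$ of $h_0$. It contains an endpoint of scale $h\geq h_0$ exactly when this $p$ exists, $p\equiv c$ modulo three, and $h$ divides $p$. The trees and weights thus cost $O(n^{2})$.
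\end{proof}

Conjugate gradients preconditioned by $K$ therefore reduce the error of a Newton system, in the $H$-norm, to at most $2\cdot3^{-j}$ times its initial value after $j$ products. Also, the ordered eigenvalues of $H^{\ast}$ and $K(x^{\ast})$ agree within a factor of two. The fixed point has a local factor close to one exactly when $\lambda_{\min}\{K(x^{\ast})\}$ is small. Using $K$ directly gives the iteration
\begin{equation}\label{eq:iter}
x\ \leftarrow\ x-\tfrac45K(x)^{-1}g(x).
\end{equation}

\begin{corollary}\label{cor:local}
Let $0<\mu\leq\lambda_{\min}(H^{\ast})$ and $\|v\|_{\ast}=(v'H^{\ast}v)^{1/2}$. If $\|g(x_0)\|\leq\mu^{2}/(80n)$, the iterates of \eqref{eq:iter} satisfy
\[
\|x_{j+1}-x^{\ast}\|_{\ast}\leq\tfrac34\|x_j-x^{\ast}\|_{\ast},\qquad
\|g(x_j)\|\leq(3/4)^{j}.
\]
\end{corollary}

\begin{proof}
Let $\varrho=\mu^{3/2}/(70n)$ and $\mathcal{E}=\{x:\|x-x^{\ast}\|_{\ast}\leq\varrho\}$. On $\mathcal{E}$ we have $\|x-x^{\ast}\|\leq\mu/(70n)\leq1$ and $\lambda_{\max}(A[x])\leq1+\log n$. Duhamel's formula gives $\|e^{tA[x]}-e^{tA[x^{\ast}]}\|\leq t(en)^{t}\|x-x^{\ast}\|$. Since $\|X\circ Y\|\leq\|X\|\|Y\|$, it follows that $\|H(x)-H^{\ast}\|\leq en\|x-x^{\ast}\|\leq\mu/25$. Hence
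\begin{equation}\label{eq:near}
\tfrac{24}{25}H^{\ast}\preceq H(x)\preceq\tfrac{26}{25}H^{\ast},\qquad x\in\mathcal{E}.
\end{equation}
For $x\notin\mathcal{E}$, put $v=\varrho(x-x^{\ast})/\|x-x^{\ast}\|_{\ast}$. By convexity, $g(x)'v\geq g(x^{\ast}+v)'v\geq\tfrac{24}{25}\varrho^{2}$. As $\|v\|\leq\varrho/\sqrt{\mu}$, this gives $\|g(x)\|>\mu^{2}/(80n)$. Thus $x_0\in\mathcal{E}$.

For $x\in\mathcal{E}$, write $g(x)=\bar H(x-x^{\ast})$, where the averaged Hessian $\bar H$ also satisfies \eqref{eq:near}. By Theorem~\ref{thm:main}, the spectrum of $T=\tfrac45H^{\ast1/2}K(x)^{-1}H^{\ast1/2}$ lies in $[5/13,5/3]$. One step therefore multiplies $\|x-x^{\ast}\|_{\ast}$ by at most
\[
\|I-TH^{\ast-1/2}\bar HH^{\ast-1/2}\|\leq\|I-T\|+\tfrac1{25}\|T\|\leq\tfrac23+\tfrac1{15}<\tfrac34 .
\]
Finally, $H^{\ast}\preceq I$ gives $\|g(x)\|\leq\tfrac{26}{25}\|x-x^{\ast}\|_{\ast}$ on $\mathcal{E}$, and $\tfrac{26}{25}\varrho<1$.
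\end{proof}

\section{Bounds with a fixed number of Hadamard products}\label{sec:terms}

The number of terms in $K$ may grow with $n$. We now consider preconditioners
\begin{equation}\label{eq:R}
R=\sum_{j=1}^{r}\phi_j(A)\circ\psi_j(A),\qquad\phi_j,\psi_j\geq0,
\end{equation}
which cost at most $2r$ matrix multiplications. The functions may depend on $A$ in any way. Let $\kappa_r$ be the infimum of the $\kappa$ for which some such $R$ satisfies $R\preceq H\preceq\kappa R$. The relevant measure of difficulty is
\[
\tau=\log\frac{M(2+\Delta)}{\min_iD_{ii}},
\]
which at the solution is at most $\log\{n(2+\log\cond C)\}$.

Subtracting $\lambda_{\max}(A)I$ from $A$ rescales $H$ and leaves $\tau$ and $\kappa_r$ unchanged, so for upper bounds we assume $M=1$. A pair of eigenvalues is then written as $(-s,-s-\delta)$ with $s,\delta\geq0$. From \eqref{eq:L} and \eqref{eq:alpha},
\begin{equation}\label{eq:basic}
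\frac{e^{-s}}{1+\delta}\leq L=e^{-s}\frac{1-e^{-\delta}}{\delta}\leq\frac{2e^{-s}}{1+\delta},
\qquad e^{-\tau}I\preceq\tfrac12H .
\end{equation}
We begin with a single product that has small constants. It has the form of the Newton matrix used by \citet{HRVW1996} for semidefinite programs with diagonal constraints.

\begin{proposition}\label{prop:G}
For every $x$, the matrix $G=E\circ[I+\tfrac12\{\lambda_{\max}(A)I-A\}]^{-1}$ satisfies $G\preceq H\preceq(2+\tau/2)G$.
\end{proposition}

\begin{proof}
With $M=1$, the kernel of $G$ is
\[
k=e^{-s}\Big(\frac{1}{2+s+\delta}+\frac{e^{-\delta}}{2+s}\Big).
\]
The bracket is largest at $s=0$, where the inequality $k\leq L$ reduces to $(1+\delta/2)^{2}\leq e^{\delta}$. In the other direction, $k\geq e^{-s}(1+e^{-\delta})/(2+s+\delta)$, so $L/k\leq\alpha(\delta)(2+s+\delta)/2\leq2+s/2$.

Fix $u\neq0$ and give the pairs in \eqref{eq:kernel} probabilities $kW_{ij}^{2}/u'Gu$. Since $ke^{s}\leq1$, the mean of $e^{s}$ is at most $\|u\|^{2}/u'Gu$. This is at most $e^{\tau}$, because $G\succeq2D/(2+\Delta)$ by the Schur product theorem. By Jensen's inequality the mean of $s$ is at most $\tau$, and so $u'Hu/u'Gu\leq2+\tau/2$.
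\end{proof}

\begin{theorem}\label{thm:terms}
Let $r\geq1$.
\begin{itemize}
\item[(i)] For every $x$, $\ \kappa_r\leq64B/\log B$ with $B=\max(3,\tau^{1/r})$.
\item[(ii)] There is a family of correlation matrices with $\tau=\log\log\cond(C)+O(1)\to\infty$ and dimension $n=O\{(\log\tau)^{2r}\}$ for which, at the solution,
\[
\kappa_r\geq\frac{\tau^{1/r}}{200\log\tau}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Assume $M=1$. Put $t_j=(\log B)/(2B^{j})$ and $\Phi(t)=e^{(1-t)A}\circ e^{tA}$, and let
\[
R_0=\sum_{j=1}^{r}t_j\Phi(t_j)+t_1\,e^{(1-t_r)A}\circ(I-A)^{-1}.
\]
The last product shares a factor with $\Phi(t_r)$, so $R_0$ has the form \eqref{eq:R}. Note that $t_1<1/2$, $t_1\sqrt B\leq1/e$, $\exp(t_rB^{r})=\sqrt B$, and $B^{r}\geq\tau$. Write $y=1+\delta$.

The kernel of $\Phi(t)$ is $e^{(a+b)/2}\cosh\{(\tfrac12-t)(a-b)\}$, which decreases on $[0,1/2]$. Comparing the $j$th term with the integral over $[t_j/B,t_j]$ gives
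\[
\sum_jt_j\Phi(t_j)\preceq\frac{B}{B-1}\int_0^{1/2}\Phi(t)dt\preceq\tfrac34H .
\]
The last product has kernel
\[
k_0=\frac{t_1}{2}e^{-(1-t_r)s}\Big\{\frac{1}{y+s}+\frac{e^{-(1-t_r)\delta}}{1+s}\Big\}
\leq\frac{3t_1}{2y}e^{-(1-t_r)s},
\]
where we used $e^{-\delta/2}\leq2/y$. This is at most $\tfrac34L$ when $s\leq B^{r}$, and at most $e^{-\tau}$ when $s>B^{r}$. By \eqref{eq:basic}, $R_0\preceq2H$.

For the reverse bound, first let $s\leq B^{r}$. If $B^{j-1}\leq y\leq B^{j}$ for some $1\leq j\leq r$, then $v=t_jy$ lies in $[t_1,\tfrac12\log B]$, where $ve^{-v}\geq t_1/2$. The kernel of $t_j\Phi(t_j)$ is then at least $\tfrac12t_je^{-s-t_jy}\geq t_1e^{-s}/(4y)$. If instead $y>B^{r}$, then $k_0\geq t_1e^{-s}/(4y)$. In both cases the kernel of $R_0$ is at least $t_1L/8$. When $s>B^{r}$ we have $L\leq e^{-\tau}$. Therefore $H\preceq(8/t_1)R_0+H/2$, and $R=R_0/2$ satisfies $R\preceq H\preceq(32/t_1)R$.

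(ii) \emph{The spectrum.} Let $B$ now be a large parameter and $N=\lceil\log B\rceil$. Build a tree of intervals of depth $r$ with root $[-B^{r},0]$. An interval of length $\ell$ that is not a leaf has $N$ children. These are subintervals of length $\ell/B$, placed so that the $N+1$ remaining gaps are equal. For large $B$ each gap is at least $\ell/(2N)$. The leaves have length one. Let $X$ be the set of all endpoints, so that $|X|\leq4N^{r}$.

\emph{The correlation matrix.} Let $w_1,\ldots,w_4\in\R^{4}$ be orthonormal with entries $\pm1/2$. For four pairs $(\xi_\nu,\eta_\nu)$ of positive numbers with total eight, the matrix
\[
\sum_{\nu=1}^{4}w_\nu w_\nu'\otimes(\xi_\nu\Pi_{+}+\eta_\nu\Pi_{-})
\]
is a correlation matrix. For $u=\one\otimes(1,-1)'$, the matrix $\diag(u)$ exchanges the two eigenvectors in each pair, and so
\begin{equation}\label{eq:pairs}
u'\Hk[k]u=2\sum_\nu k(\log\xi_\nu,\log\eta_\nu).
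\end{equation}
Put $m=\exp(-e^{2B^{r}})$. For each pair of distinct $a,b\in X$, let $c=8-e^{a}-e^{b}-5m$ and form two such blocks, with pairs
\[
(e^{a},e^{b}),\,(c,m),\,(m,m),\,(m,m)
\qquad\text{and}\qquad
(e^{a},m),\,(e^{b},m),\,(c,m),\,(m,m).
\]
Let $C$ be the direct sum of all the blocks. Then $n\leq128N^{2r}$, $5\leq M\leq8$, and $\tau=2B^{r}+O(1)=\log\Delta+O(1)$.

Suppose that $R\preceq H^{\ast}\preceq\kappa R$, where $R$ has the form \eqref{eq:R} and kernel $k\geq0$. We show that $\kappa\geq B/(32erN)$, and may assume $\kappa\leq B$. On every listed pair that contains $m$, the kernel $L$ is $O(e^{-2B^{r}})$. Applying \eqref{eq:pairs} to the second block shows that the same is true of $k$. Since $L(a,b)\geq e^{-B^{r}}$, the first block then gives, for large $B$,
\begin{equation}\label{eq:two}
L(a,b)/(2\kappa)\leq k(a,b)\leq2L(a,b)\qquad\text{for all distinct }a,b\in X .
\end{equation}

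\emph{A colouring.} By the upper bound in \eqref{eq:two}, for all $j$ and all distinct $p,q\in X$,
\begin{equation}\label{eq:up}
\phi_j(p)\psi_j(q)\leq4e^{\max(p,q)}/|p-q| .
\end{equation}
Consider an interval of the tree with right endpoint $a$ and length $\ell\geq1$. At its endpoints $L\geq e^{a}/(2\ell)$, and $k$ is half a sum of $2r$ products. Hence there are an index $j$ and an ordering $(p,q)$ of the endpoints with
\begin{equation}\label{eq:low}
\phi_j(p)\psi_j(q)\geq e^{a}/(4r\kappa\ell).
\end{equation}
Colour the interval with one such $j$.

Some non-leaf interval $J_0$ has a colour that occurs in the subtree of each of its children. Otherwise we could descend from the root, always to a child whose subtree avoids the current colour, and meet $r+1$ different colours. Let $J_0$ have colour $j$ and length $\ell$. Choose intervals $J_1,\ldots,J_N$ of colour $j$, one in each child's subtree, ordered from left to right. Each has length at most $\ell/B$.

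Let $a_i$ be the right endpoint of $J_i$, and let $(p_i,q_i)$ be its ordering in \eqref{eq:low}. After exchanging the names $\phi_j$ and $\psi_j$ if necessary, $p_0=a_0$. Put $p_{N+1}=p_0$. Then $p_{i+1}-q_i\geq\ell/(2N)$ for $i=0,\ldots,N$. With $S=\sum_{i=0}^{N}a_i$, the bounds \eqref{eq:low} and \eqref{eq:up} give
\[
\frac{e^{S}B^{N}}{(4r\kappa\ell)^{N+1}}
\leq\prod_{i=0}^{N}\phi_j(p_i)\psi_j(q_i)
=\prod_{i=0}^{N}\phi_j(p_{i+1})\psi_j(q_i)
\leq e^{S}\Big(\frac{8N}{\ell}\Big)^{N+1}.
\]
Thus $32rN\kappa\geq B^{N/(N+1)}\geq B/e$. Since $B\sim(\tau/2)^{1/r}$, $rN\sim\log\tau$ and $64e<200$, the claim holds for all large $B$.
\end{proof}

For $\tau\geq3^{r}$ the bound in (i) is $64r\tau^{1/r}/\log\tau$, so the two parts match up to a factor depending only on $r$. Taking $r$ of order $\log\tau$ gives a bounded condition number.

The hardest design of \citet{AH2026} has $n=50$ and median $\cond(C)$ near $10^{46}$. For such a matrix, the guaranteed condition number of the Newton system at the solution is $10^{46}$ by \eqref{eq:old} and about $53$ by \eqref{eq:alpha}. It is $6.3$ with the preconditioner $G$, and $4$ with $K$.

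\section{The algorithm}\label{sec:algorithm}

To reach the neighbourhood in Corollary~\ref{cor:local}, we follow a path of regularized problems. For $t>0$ and $\Sigma\succ0$, let
\[
\Psi_t(\Sigma)=t\tr(\Sigma\log\Sigma-\Sigma)-\log\det\Sigma,\qquad
f_t(x)=\Psi_t^{\ast}(tA[x])-t\one'x,
\]
where $\Psi_t^{\ast}$ is the convex conjugate. Then $\nabla f_t=t\{\diag(\Sigma_t)-\one\}$, where $\Sigma_t=Q\diag(p)Q'$ and $p_i$ is the unique positive solution of
\begin{equation}\label{eq:p}
\log p_i-\frac{1}{tp_i}=\lambda_i .
\end{equation}
Equivalently, $y_i=1/(tp_i)$ is Lambert's function at $e^{-\lambda_i}/t$. Since $p_i-e^{\lambda_i}=p_i(1-e^{-y_i})$, we have $0\preceq\Sigma_t-E\preceq I/t$.

With $V_s=(\Sigma_t+sI)^{-1/2}V(\Sigma_t+sI)^{-1/2}$, the second derivative of $\Psi_t$ at $\Sigma_t$ in a symmetric direction $V$ is
\begin{equation}\label{eq:omega}
\|V\|_t^{2}=t\int_0^{\infty}\tr V_s^{2}\,ds+\tr V_0^{2}=\sum_{i,j}\omega_{ij}(Q'VQ)_{ij}^{2},
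\qquad
\omega_{ij}=t\,\frac{\log p_i-\log p_j}{p_i-p_j}+\frac{1}{p_ip_j}.
\end{equation}
Hence $\nabla^{2}f_t$ has kernel $t^{2}/\omega_{ij}$, and multiplying it by a vector costs $O(n^{3})$. Theorem~\ref{thm:main} extends to this Hessian with one extra term.

\begin{proposition}\label{prop:reg}
Let $Y=t\Sigma_t(I+t\Sigma_t)^{-1}$ and $K_t=tK+Y\circ Y$. For every $x$ and $t>0$,
$\ \tfrac13K_t\preceq\nabla^{2}f_t\preceq3K_t$.
\end{proposition}

\begin{proof}
Regard $y=1/(tp)$ and $\beta=1/(1+y)$ as functions of $\lambda$ through \eqref{eq:p}. The eigenvalues of $Y$ are the $\beta_i$, and the kernel $k_{ij}=t^{2}/\omega_{ij}$ is the divided difference of $1/y$. By \eqref{eq:omega},
\begin{equation}\label{eq:ky}
y_iy_j\leq1/k_{ij}\leq\max(y_i,y_j)+y_iy_j\leq1/(\beta_i\beta_j).
\end{equation}
Thus $Y\circ Y\preceq\nabla^{2}f_t$. Next, $te^{\lambda}=e^{-y}/y$ and $dy/d\lambda=-y/(1+y)$, so
\[
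\frac{d}{d\lambda}\Big(\frac1y-te^{\lambda}\Big)=\frac{1-(1+y)e^{-y}}{y(1+y)},\qquad
\frac{d\beta}{d\lambda}=\frac{y}{(1+y)^{3}}.
\]
We have $0\leq1-(1+y)e^{-y}\leq\min(1,y^{2}/2)\leq3y^{2}/(1+y)^{2}$, so the first derivative lies between zero and three times the second. Divided differences are averages of derivatives and inherit these bounds. The divided difference of $\beta$ is $k_{ij}y_iy_j\beta_i\beta_j$, which is at most $\beta_i\beta_j$ by \eqref{eq:ky}. Hence $tH\preceq\nabla^{2}f_t\preceq tH+3Y\circ Y$, and Theorem~\ref{thm:main}(i) completes the proof.
\end{proof}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{The algorithm.} Input $z$ and $\epsilon\in(0,1)$. Set $\zeta=\sqrt2\|z\|$, $\mu=1/\{1+(n+1)\zeta\}$, $\eta=1/(20\sqrt n)$, $t=1/\{20(1+\zeta)\}$ and $x=-\one/t$.
\begin{enumerate}\itemsep1pt
\item Compute the eigendecomposition of $A[x]$. If $\|g(x)\|\leq\mu^{2}/(80n)$, go to 4.
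\item Set $t\leftarrow(1+\eta)t$. Form $K_t$ and its Cholesky factor.
\item Apply six conjugate-gradient iterations to $\nabla^{2}f_t(x)v=-\nabla f_t(x)$, from $v=0$ and with preconditioner $K_t$. Set $x\leftarrow x+v$ and go to 1.
\item Repeat \eqref{eq:iter} until $\|g(x)\|\leq\epsilon$. Return $e^{A[x]}$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:alg}
Let $C$ be the correlation matrix with $\vecl(\log C)=z$. In exact arithmetic, the algorithm stops with $\|\diag(e^{A[x]})-\one\|\leq\epsilon$ after
\[
O\big\{\sqrt n\,\log(n+\log\cond C)+\log(1/\epsilon)\big\}
\]
iterations, with an absolute implied constant. Each iteration costs one eigendecomposition and $O(n^{3})$ further operations, counted as in Section~\ref{sec:main}.
\end{theorem}

\begin{proof}
The cost per iteration follows from Theorem~\ref{thm:main}(ii). We use standard facts on self-concordance \citep[Ch.~2]{NN1994}. A closed convex function $F$ with open domain and positive definite Hessian is self-concordant if $|F'''[v,v,v]|\leq2F''[v,v]^{3/2}$. The property passes to the conjugate, and it is preserved by injective affine substitutions and by adding linear terms. If a step $v$ has length $\sigma<1$ in the Hessian norm at $x$, then $\nabla^{2}F(x+v)\succeq(1-\sigma)^{2}\nabla^{2}F(x)$, and $\nabla F(x+v)-\nabla F(x)-\nabla^{2}F(x)v$ has dual norm at most $\sigma^{2}/(1-\sigma)$.

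The third derivative of $\Psi_t$ is $-2(t\int_0^{\infty}\tr V_s^{3}ds+\tr V_0^{3})$, and $\|V_s\|\leq\|V_0\|\leq\|V\|_t$. So $\Psi_t$, and hence $f_t$, is self-concordant. The Newton decrement of $f_t$, which is the dual Hessian norm of its gradient, has the least-squares form
\begin{equation}\label{eq:nu}
\nu_t(x)=\min\{\|V\|_t:\diag(\Sigma_t+V)=\one\}.
\end{equation}
We show that $\nu_t(x)\leq1/10$ at every visit to step~1.

\emph{The start.} Let $\zeta_i$ be the eigenvalues of $A[0]$, so that $\sum_i\zeta_i^{2}=\zeta^{2}$. At $x=-\one/t$, equation \eqref{eq:p} reads $t\log p_i+(1-1/p_i)=t\zeta_i$. The two terms on the left have the same sign. Therefore $|1-1/p_i|\leq t|\zeta_i|\leq1/20$ and $tp_i\leq1$. Taking $V=I-\Sigma_t$ in \eqref{eq:nu} gives
\[
\nu_t^{2}\leq\sum_i(1-1/p_i)^{2}(tp_i+1)\leq2t^{2}\zeta^{2}\leq1/200 .
\]

\emph{Step 2.} Mark quantities at $\tilde t=(1+\eta)t$ with a tilde. The left side of \eqref{eq:p} increases with $p_i$, which gives $p_i/(1+\eta)\leq\tilde p_i\leq p_i$. The divided difference of the logarithm is decreasing in both arguments and homogeneous of degree $-1$. Hence $\tilde\omega_{ij}\leq(1+\eta)^{2}\omega_{ij}$. The numbers $c_i=1-\tilde p_i/p_i$ satisfy $0\leq c_i\leq\eta$ and
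\[
c_i\leq\log\frac{p_i}{\tilde p_i}=\frac{1}{tp_i}-\frac{1}{\tilde t\tilde p_i}\leq\frac{\eta}{tp_i}.
\]
It follows that $\|\Sigma_t-\Sigma_{\tilde t}\|_t^{2}=\sum_ic_i^{2}(tp_i+1)\leq2n\eta^{2}$. By \eqref{eq:nu},
\[
\nu_{\tilde t}(x)\leq(1+\eta)\{\nu_t(x)+\eta\sqrt{2n}\}\leq1/5 .
\]

\emph{Step 3.} By Proposition~\ref{prop:reg} the preconditioned system has condition number at most nine. Six iterations leave a relative error of at most $2\cdot2^{-6}<1/20$ in the Hessian norm. The step therefore has length at most $0.21$, and the residual of the linear system has dual norm at most $0.01$. The new decrement is at most $0.01/0.79+(0.21/0.79)^{2}<1/10$.

\emph{Reaching step 4.} Let $V$ attain \eqref{eq:nu} at a visit to step~1. Since $\|V_0\|\leq1/10$, we have $\Sigma_t+V\succeq\tfrac9{10}\Sigma_t$, and so $\tr\Sigma_t\leq10n/9$. Then $\omega_{ij}\geq9t/(10n)$, and the Frobenius norm satisfies $\|V\|_F^{2}\leq n/(90t)$. For $t\geq1$,
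\[
\|g(x)\|\leq\|V\|_F+\sqrt n\,\|\Sigma_t-E\|\leq2\sqrt{n/t}.
\]
The test in step~1 is thus passed once $t\geq160^{2}n^{3}/\mu^{4}$, which takes $O\{\sqrt n\log(n+\zeta)\}$ iterations. Moreover, $\zeta\leq\|\log C\|_F\leq\sqrt n\log\cond C$.

\emph{Step 4.} Jensen's inequality gives $1=C_{ii}\geq e^{x_i^{\ast}}$, so $x^{\ast}\leq0$. Also $n-\one'x^{\ast}=f(x^{\ast})\leq f(-\zeta\one)\leq n+n\zeta$. Hence $\|x^{\ast}\|_{\infty}\leq n\zeta$, and the spread at the solution is at most $2(n+1)\zeta$. By \eqref{eq:alpha}, $\mu\leq\lambda_{\min}(H^{\ast})$. Corollary~\ref{cor:local} now shows that $\lceil\log(1/\epsilon)/\log(4/3)\rceil$ iterations of \eqref{eq:iter} suffice.
\end{proof}

\section{Discussion}\label{sec:discussion}

For fixed $n$, the worst-case local count of the fixed point is of order $\log\cond(C)$ iterations per digit, by Theorem~\ref{thm:diag}. In Theorem~\ref{thm:alg} the conditioning enters only through an initial phase of order $\log\log\cond(C)$, after which each digit costs a bounded number of iterations. The price is the factor $\sqrt n$ in that phase. The bound therefore promises no gain for large well-conditioned matrices, and we do not know whether the factor is necessary.

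We have not analyzed rounding errors or measured running times. The matrices $G$ and $K$ can replace the diagonal preconditioner in the Newton solver of \citet{AH2026} without changing its outer iteration. Of the two, $G$ is simpler to implement, since it needs only two matrix multiplications and one factorization.

The proof of Theorem~\ref{thm:main}(i) does not use the fact that the perturbation is diagonal. For every symmetric $U$, it shows that the second derivative of $\tr e^{A}$ in the direction $U$ is within a factor of two of $\sum_J|J|^{-1}\tr(EP_JUP_JU)$. The same comparison is thus available for other linear constraints in the entropic models of \citet{Zwiernik2025}, although the cost of assembling it will depend on the constraints.

\begin{thebibliography}{99}

\bibitem[Archakov and Hansen(2021)]{AH2021}
Archakov, I. and Hansen, P.~R. (2021). A new parametrization of correlation matrices. \emph{Econometrica}, 89:1699--1715.

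\bibitem[Archakov and Hansen(2026)]{AH2026}
Archakov, I. and Hansen, P.~R. (2026). Fast inversion of the generalized Fisher transformation of correlation matrices. arXiv:2609.19028.

\bibitem[Chen et~al.(2025)]{CFY2025}
Chen, H., Fei, Y., and Yu, J. (2025). Multivariate stochastic volatility models based on generalized Fisher transformation. \emph{Journal of Econometrics}.

\bibitem[Faybusovich and Tsuchiya(2017)]{FT2017}
Faybusovich, L. and Tsuchiya, T. (2017). Matrix monotonicity and self-concordance: how to handle quantum entropy in optimization problems. \emph{Optimization Letters}, 11:1513--1526.

\bibitem[Gerasoulis(1988)]{Gerasoulis1988}
Gerasoulis, A. (1988). A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. \emph{Mathematics of Computation}, 50:179--188.

\bibitem[Greengard and Rokhlin(1987)]{GR1987}
Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. \emph{Journal of Computational Physics}, 73:325--348.

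\bibitem[He et~al.(2024)]{HSF2024}
He, K., Saunderson, J., and Fawzi, H. (2024). Interior point methods for structured quantum relative entropy optimization problems. arXiv:2407.00241.

\bibitem[Helmberg et~al.(1996)]{HRVW1996}
Helmberg, C., Rendl, F., Vanderbei, R.~J., and Wolkowicz, H. (1996). An interior-point method for semidefinite programming. \emph{SIAM Journal on Optimization}, 6:342--361.

\bibitem[Horn(1954)]{Horn1954}
Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{American Journal of Mathematics}, 76:620--630.

\bibitem[Kaye et~al.(2022)]{KCP2022}
Kaye, J., Chen, K., and Parcollet, O. (2022). Discrete Lehmann representation of imaginary time Green's functions. \emph{Physical Review B}, 105:235115.

\bibitem[Lerner and Nazarov(2019)]{LN2019}
Lerner, A.~K. and Nazarov, F. (2019). Intuitive dyadic calculus: the basics. \emph{Expositiones Mathematicae}, 37:225--265.

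\bibitem[Lindsey(2023)]{Lindsey2023}
Lindsey, M. (2023). Fast randomized entropically regularized semidefinite programming. arXiv:2303.12133.

\bibitem[Nesterov and Nemirovskii(1994)]{NN1994}
Nesterov, Y. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, Philadelphia.

\bibitem[Zwiernik(2025)]{Zwiernik2025}
Zwiernik, P. (2025). Entropic covariance models. \emph{Annals of Statistics}.

\end{thebibliography}

\end{document}
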